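# Synchronization of the least-action trajectory with noisy measurements of a nonlinear system with hidden variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the path-integral approach to dynamical inference, the trajectory of a partly observed noisy system is found from an auxiliary Hamiltonian system driven by the data. A Hamiltonian system has no attractors and the action need not be convex, so it is not clear that the inferred trajectory settles down as the record grows. We prove that it does under three assumptions: the drift is dissipative and obeys quadratic growth bounds, the data are a stationary ergodic signal with finite moments plus white noise, and the auxiliary system satisfies an observability condition on Poisson brackets. Almost every infinite record then has exactly one least-action trajectory of subexponential growth. It is hyperbolic, and the solutions for finite records approach it exponentially fast away from the ends. No convexity or smallness of the noise is required. The assumptions hold for the Lorenz system with diagonal noise observed through its first component. They also hold for the Lorenz-96 system with isotropic noise on $L\ge5$ sites, $3\nmid L$, observed at two neighboring sites.

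## I. Introduction

A reconstruction of hidden dynamics is useful only if it is stable under the arrival of new data. The estimated state in a given year should not change much when measurements made a century later are added. For the most probable trajectory this is a real issue. It minimizes a nonconvex functional of the whole record, and a small change at one end could favor a competitor that differs from it everywhere.

Smelyanskiy, Luchinsky and Millons [1] compute this trajectory from a Hamiltonian boundary value problem in which the measured signal is a control force. To estimate the accuracy of long records, they suppose that the signal is periodic and that the auxiliary system has a periodic response. They leave chaotic systems aside. This raises a prior question: *does the auxiliary Hamiltonian system lock onto its data at all?* Its flow preserves volume, and the data push only on the momenta of the observed variables.

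Here we show that it does, for dissipative drifts of quadratic growth whose auxiliary system is observable. The measurement noise is responsible. It eventually produces stretches of data across which the least action almost decouples the past from the future, in the hidden variables as well as the observed ones. The earlier convergence theorems that we know of for continuous state spaces require either convexity or random forcing of every coordinate (Sec. IV).

We apply the result to the Lorenz example of [1], with measurement noise added, and to a chain with arbitrarily many hidden variables. For the Lorenz system we also prove the linear growth of the parameter-curvature coefficient, which [1] argued for periodic motion.

## II. Least-action inference on a long record

The model is $\dot x=K(x)+\text{white noise}$ in $\mathbb R^L$, with a constant positive definite noise matrix $D$. One measures $Bx\in\mathbb R^M$ in white noise, whose covariance we absorb into $B$. The integrated record is

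$$Y(t)=\int_0^t m(u)\,du+W(t),\qquad t\in\mathbb R,$$

where $W$ is a standard Brownian motion independent of the signal $m$. Up to terms independent of the path, the action of [1] (see also [2,3]) is

$$S_I[x]=\int_I\Big[\tfrac12(\dot x-K)^TD^{-1}(\dot x-K)+\tfrac12\nabla\!\cdot\!K+\tfrac12|Bx|^2\Big]dt-\int_I Bx\cdot dY. \tag{1}$$

Here $x\in H^1(I)$, and the last integral is defined by parts. The *extremals* $z=(x,p)$ solve

$$\dot x=\partial_pH,\qquad dp=-\partial_xH\,dt-B^TdY, \tag{2}$$

$$H=\tfrac12p^TDp+p\cdot K-\tfrac12\nabla\!\cdot\!K-\tfrac12|Bx|^2.$$

A *minimizer* on $I$ is a path of least action among those with the same endpoints. A path that is optimal with free ends, or with additional costs at the ends, is a minimizer in this sense. A *global minimizer* is a path on $\mathbb R$ that is a minimizer on every bounded interval. It is *tempered* if $\log(1+|x(t)|)=o(|t|)$.

Write $\{f,g\}=\partial_xf\cdot\partial_pg-\partial_pf\cdot\partial_xg$. Let $\mathcal O$ be the smallest linear space that contains the constants and the functions $(Bx)_k$, and is stable under brackets with $H$ and with each $(Bx)_k$. This is the observation space of Hamiltonian control theory [4]. By the Jacobi identity it is closed under brackets.

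We make three assumptions.

**(A) Signal.** The process $m$ is stationary and ergodic under the unit time shift, and $\int_0^1|m|^2dt$ has moments of all orders.

**(B) Growth.** The field $K$ is smooth, its derivatives up to order three grow at most polynomially, and for some $c,C>0$,

$$-C(1+|x|^2)\le x\cdot K\le C-c|x|^2,\qquad |K|\le C(1+|x|^2),\qquad|\nabla\!\cdot\!K|\le C(1+|x|).$$

**(C) Observability.** The functions in $\mathcal O$ separate the points of $\mathbb R^{2L}$, and their differentials span the cotangent space at every point.

The signal may be $Bx^{\rm true}$ for the stationary solution of the model, but the model need not be correct. Condition (C) holds as soon as every $x_i$ lies in $\mathcal O$, since the velocities $\{x_i,H\}=(K+Dp)_i$ then lie there too. In particular it is automatic when nothing is hidden.

**Theorem 1.** *Assume (A)–(C). There is a nonrandom $\lambda>0$ such that the following hold almost surely.*

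*(a) There is exactly one tempered global minimizer $x^*$. It is stationary and ergodic under the unit shift, jointly with the increments of $Y$.*

*(b) There is a stationary sequence of finite random variables $\Gamma_j$ such that, for all integers $s\le j<t$ with $t-s\ge2$ and every minimizer $x$ on $[s,t]$,*

$$\sup_{[j,j+1]}|x-x^*|\le\Gamma_j\,\big(1+|x(s)|+|x(t)|\big)\,e^{-\lambda\min(j-s,\;t-j)}. \tag{3}$$

*If $x$ minimizes with its right end free, the term $|x(t)|$ may be omitted.*

*(c) The linearization of (2) along $x^*$ has $L$ positive and $L$ negative Lyapunov exponents.*

We keep $|x(s)|$ in (3) because, with hidden variables, the action need not control the initial state.

The proof is in the Appendix. Its main step concerns the least action as a function of the two endpoints. For bounded data these functions generate a semigroup under concatenation, compact up to constants. A minimal idempotent of this semigroup belongs to a group, and Haar measure on the group yields a concave function of the data. Differentiability of that function forces the idempotent to split into a function of the initial point plus a function of the final point.

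Neither (C) nor the measurement noise can simply be dropped. Take $L=M=1$ and $K=2\tanh x-x$. If $B=0$, or if $Y\equiv0$, the action equals $\int(\dot x^2/2D+V)\,dt$ up to boundary terms, where $V=K^2/2D+K'/2+B^2x^2/2$. For small $|B|$ the even function $V$ is positive at $0$ and negative at the other zeros of $K$. There are then two constant global minimizers.

## III. Inference of chaotic systems

### A. Lorenz and Lorenz-96

The Lorenz system has

$$K=\big(\sigma(x_2-x_1),\;rx_1-x_2-x_1x_3,\;x_1x_2-bx_3\big),\qquad\sigma,b>0.$$

Let $D={\rm diag}(D_i)$. On constant paths the action is a quartic with leading part proportional to $x_1^2(x_3^2/D_2+x_2^2/D_3)$. It is therefore nonconvex at every noise level.

The Lorenz-96 system has $K_i=(x_{i+1}-x_{i-2})x_{i-1}-x_i+F$, with indices modulo $L$.

**Corollary 2.** *Under (A), Theorem 1 applies at all positive noise intensities to:*

1. *the Lorenz system with diagonal $D$ and only $x_1$ observed;*
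2. *the Lorenz-96 system with $D$ a multiple of the identity, $L\ge5$, $3\nmid L$, and two neighboring sites observed.*

*Proof.* For Lorenz-96, $x\cdot K=-|x|^2+F\sum x_i$. For Lorenz, moving the origin to $(0,0,r+\sigma)$ leaves $Bx$ unchanged and gives $x\cdot K=-\sigma x_1^2-x_2^2-bx_3^2-b(r+\sigma)x_3$. Both divergences are constant, so (B) holds.

For (C) we use the original coordinates. Put $v_i=\{x_i,H\}=K_i+D_ip_i$. Both systems satisfy $\partial_i\nabla K_i=0$ and $\partial_i^2K=0$. Hence $\{\{v_i,H\},v_i\}$ equals, up to an additive constant,

$$q_i=2D_i\sum_j\partial_jK_i\,\partial_iK_j-\sum_jD_j(\partial_jK_i)^2.$$

So $x_i\in\mathcal O$ implies $v_i,q_i\in\mathcal O$. It also implies that $\{q,v_i\}=D_i\partial_iq$ lies in $\mathcal O$ for every function $q(x)$ in $\mathcal O$.

For Lorenz, $q_1=-2D_1\sigma x_3+\text{const}$ and $\{v_3,v_1\}=D_1x_2$. Thus all three coordinates lie in $\mathcal O$.

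For Lorenz-96, up to a factor and an additive constant,

$$q_i=2x_{i-1}x_{i+2}-4x_{i-1}^2+4x_{i-2}x_{i+1}-3x_{i-2}^2-x_{i+1}^2.$$

Suppose $x_{i-1},x_i\in\mathcal O$. Then $\partial_{i-1}q_i=2x_{i+2}-8x_{i-1}$ gives $x_{i+2}\in\mathcal O$, and $\partial_iq_{i+2}=4x_{i+3}-6x_i$ gives $x_{i+3}\in\mathcal O$. The pair advances by three sites, so it visits every site. ∎

### B. Curvature in the parameters

The variance estimate in [1] is the inverse of a sum of squares evaluated along the inferred trajectory. Its counterpart with measurement noise, for a variation $u=(u_\sigma,u_r,u_b)$ of the Lorenz parameters, is

$$a(T;u)=\inf_{\xi\in H^1}\int_0^T\Big[\big|D^{-1/2}\big(\dot\xi-K'(x)\xi-\partial_uK(x)\big)\big|^2+|B\xi|^2\Big]dt.$$

The infimum makes a lower bound valid for any choice of the response $\xi$.

**Corollary 3.** *In case 1 of Corollary 2, evaluate $a(T;u)$ along minimizers on $[0,T]$, $T\in\mathbb N$, with free right end and initial point in a fixed bounded set. There is $c>0$ such that, almost surely, $a(T;u)\ge cT|u|^2$ for all large $T$ and all $u$.*

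*Proof.* Along $x=x^*$ on $[0,1]$, consider the operator

$$(\xi,u)\mapsto(\dot\xi-K'\xi-\partial_uK,\;\xi_1)$$

from $H^1\times\mathbb R^3$ to $L^2$. An element of its kernel satisfies

$$\sigma\xi_2=u_\sigma(x_1-x_2),\qquad\dot\xi_2=-\xi_2+x_1(u_r-\xi_3),\qquad\dot\xi_3=x_1\xi_2-b\xi_3-u_bx_3.$$

Here $\xi_2$ and $x_2$ are $C^2$, whereas by (2) $x_1$ is not $C^2$ on any interval. So $u_\sigma=0$ and $\xi_2=0$. Then $\xi_3=u_r$ and $bu_r+u_bx_3=0$. If $x_3$ were constant, Lemma 2(i) below would force $\{x_3,v_3\}=D_3$ to vanish. Hence the kernel is trivial.

The operator is a compact perturbation of $(\xi,u)\mapsto(\dot\xi,0)$, so it is bounded below. This persists along paths uniformly close to $x^*$. By (3) and the ergodic theorem, one fixed lower bound holds on a positive fraction of the unit intervals in $[0,T]$. Summing over these intervals proves the claim. ∎

This result concerns curvature only. It does not say that least-action parameter estimates are consistent.

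## IV. Comparison with earlier convergence results

For hidden Markov models in discrete time, the limit of the most probable paths is called the Viterbi process. With finitely many states it is constructed from stretches of data that force all optimal paths through one state [5,6]. For continuous states, Chigansky and Ritov [7] prove convergence under log-concavity assumptions, and they also give a hidden Markov model in which it fails. Whiteley, Jones and Domanski [8] obtain quantitative bounds under a convexity condition. Theorem 1 concerns continuous time and needs no convexity, but its rate is not explicit.

The closest mathematical results concern randomly forced Burgers and Hamilton–Jacobi equations. Uniqueness and hyperbolicity of the global minimizer on the circle were proved by E, Khanin, Mazel and Sinai [9]. On higher-dimensional tori, uniqueness is due to Iturriaga and Khanin [10], hyperbolicity to Khanin and Zhang [11], and exponential convergence to Iturriaga, Khanin and Zhang [12]. Those higher-dimensional results assume that the forcing potentials embed the configuration space. Here that would mean that nothing is hidden. In Corollary 2, two potentials act on a space of arbitrarily large dimension.

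Several ingredients of our proof are borrowed. Obtaining uniqueness and nondegeneracy from first and second differentiability of a concave function follows Mañé [13] and [10,11]. Loss of memory through rank-one products is familiar for max-plus matrices [14,15]. Lemma 2 is an elementary case of the roughness argument of [16], and the cutoff identity (A8) is the one used in Agmon estimates. The new step is Lemma 3, which derives loss of memory from observability.

## V. Conclusions

Under (A)–(C), the data select one hyperbolic orbit of the auxiliary Hamiltonian system. For a typical time $t$ and bounded boundary values, its position $x^*(t)$ can be found to accuracy $\varepsilon$ by global minimization on a window of length $O(\log(1/\varepsilon))$. The orbit $x^*$ is the limit of the estimates and is in general different from the true trajectory.

The proof uses rare stretches of data and gives no useful numerical bound on $\lambda$. The predator–prey model of [1] has exponential nonlinearities in logarithmic variables and does not satisfy (B). Both an explicit rate and an extension to that model remain open.

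## Appendix: Proof of Theorem 1

Interval endpoints are integers unless they only delimit a range of indices. Put $J_j=[j,j+1]$, and let $\|\cdot\|_j$ be the supremum norm on $J_j$. Let $\mathcal X$ be the closure, in the Hölder-$\frac13$ seminorm, of the smooth $\mathbb R^M$-valued paths on $[0,1]$ that start at $0$. The increments of $Y$ on $J_j$ form a *block* $Y_j\in\mathcal X$.

By (A), the sequence $(Y_j)$ is stationary and ergodic, and $\|Y_j\|_{\mathcal X}$ has all moments. Given the signal and the remaining blocks, any finite set of blocks has a law equivalent to product Wiener measure, by the Cameron–Martin theorem. Wiener measure has full support in $\mathcal X$.

Fix smooth $\eta_1,\eta_2,\ldots\in\mathcal X$ whose derivatives form an orthonormal basis of $L^2$. By Alexandrov's theorem and Fubini's theorem, a continuous concave function on an open convex subset of $\mathcal X$ has, at Wiener-almost every point, a second-order expansion along each ${\rm span}(\eta_1,\dots,\eta_k)$. We call such points *regular*. Probability spaces are taken complete.

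***a. Bounds on minimizers.*** Put

$$E_j=1+\|x\|_j^2+\int_{J_j}|\dot x-K|^2dt,\qquad w_j=1+\|Y_j\|_{\mathcal X}^6.$$

**Lemma 1.** *Minimizers with given endpoints exist. There are constants $C_0$ and $\vartheta\in(0,1)$ such that every minimizer on $[s,t]$, $t-s\ge2$, satisfies*

$$E_j\le C_0\big(\rho_j+\vartheta^{j-s}|x(s)|^2+\vartheta^{t-j}|x(t)|^2\big),\qquad\rho_j=\sum_k\vartheta^{|k-j|}w_k. \tag{A1}$$

*The sum may be restricted to the blocks in $[s,t]$. The last term may be omitted if the right end is free.*

*Proof.* Divide $J_j$ into $k$ equal parts and integrate by parts on each. Using (B) and taking $k=\lceil E_j^{1/2}\rceil$,

$$\Big|\int_{J_j}Bx\cdot dY\Big|\le\|Y_j\|_{\mathcal X}\,k^{-1/3}\Big(k\|Bx\|_j+\int_{J_j}|B\dot x|\,dt\Big)\le C\|Y_j\|_{\mathcal X}E_j^{5/6}. \tag{A2}$$

Put $f=\dot x-K$. For every $\varepsilon>0$, Young's inequality gives

$$c\int_{J_j}|f|^2dt-\varepsilon E_j-C_\varepsilon w_j\le S_{J_j}[x]\le C(E_j+w_j).$$

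Also $\frac d{dt}|x|^2\le C-c|x|^2+C|f|^2$, so $\sum_{u\le j<v}E_j\le C\big(|x(u)|^2+v-u+\int_u^v|f|^2dt\big)$. For small $\varepsilon$ these combine to give

$$c\sum_{u\le j<v}E_j\le S_{[u,v]}[x]+C\Big(|x(u)|^2+\sum_{u\le j<v}w_j\Big).$$

Existence follows by weak lower semicontinuity.

Any point $a$ can be joined to $0$ in unit time with $E\le C(1+|a|^2)$. Indeed, the radial component of $K$ is at most $C(1+|x|)$ in absolute value. So we may solve $\dot x=K-C'(1+|a|)x/|x|$, with $C'$ large, until the path reaches $0$, and then rest there. Applying this to $-K$ and reversing time joins $0$ to $a$. Comparison with such paths shows that a minimizer satisfies, for $v-u\ge2$,

$$\sum_{u\le j<v}E_j\le C_1\Big(|x(u)|^2+|x(v)|^2+\sum_{u\le j<v}w_j\Big).$$

The term $|x(v)|^2$ is absent at a free right end.

Let $T_k$ be the sum of $E_i$ over the blocks in $[s,t]$ with $|i-j|\le k$. At an interior endpoint of this range, $|x|^2$ is bounded by the value of $E$ on the next block. With $\vartheta=C_1/(1+C_1)$ we obtain, for $k\ge1$,

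$$T_k\le\vartheta\Big(T_{k+1}+\sum_{|i-j|\le k}w_i+|x(s)|^21_{k\ge j-s}+|x(t)|^21_{k\ge t-j-1}\Big).$$

Iteration gives (A1). ∎

Call a minimizer *tame* if $E_j\le2C_0\rho_j$ on all its blocks, with the full sum $\rho_j$. Since $\rho_j=o(|j|)$ almost surely, a global minimizer is tempered if and only if it is tame.

By (2) and (B), a tame minimizer has $\|z\|_j$ bounded by a polynomial in $\rho_j$, and the same is true of the Lipschitz constants of $x$ and $p+B^TY$ on $J_j$. Hence tame minimizers on intervals exhausting $\mathbb R$ have a subsequence along which $z$ converges locally uniformly. The limit is a tame global minimizer. Applying this to minimizers from $0$ to $0$ on $[-n,n]$ shows that one exists.

***b. Observability along a typical record.*** A *Jacobi field* $\zeta=(\xi,\pi)$ is a solution of the linearization of (2).

**Lemma 2.** *For Wiener-almost every $Y\in\mathcal X$, the following hold for all extremals on $[0,1]$.*

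*(i) If a smooth function vanishes along an extremal, so do its brackets with $H$ and with all elements of $\mathcal O$.*

*(ii) Two extremals with the same $Bx$ coincide.*

*(iii) A Jacobi field with $B\xi\equiv0$ vanishes.*

*Proof.* By Blumenthal's zero–one law, almost every $Y$ has the following property. At each rational $u\in[0,1)$, every vector of $\mathbb R^M$ is a limit point of $\varepsilon^{-1/2}\delta Y$ as $\varepsilon\downarrow0$, where $\delta Y=Y(u+\varepsilon)-Y(u)$.

Suppose $dZ=X_0(Z)\,dt+\sum_kX_k\,dY_k$, with $X_0$ smooth and $X_1,\dots,X_M$ constant. If a smooth $\phi$ vanishes along $Z$, then at $Z(u)$

$$0=\varepsilon X_0\phi+\sum_kX_k\phi\;\delta Y_k+o(\varepsilon)+O(|\delta Y|^2).$$

Dividing by $\varepsilon^{1/2}$ gives $X_k\phi=0$ for $k\ge1$. A sequence with $\varepsilon^{-1/2}\delta Y\to0$ then gives $X_0\phi=0$. By continuity these identities hold at all times, and the argument can be repeated.

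Taking $Z=z$ proves (i). Next take $Z=(z,z')$ with $\phi=f(z)-f(z')$, or $Z=(z,\zeta)$ with $\phi=df(z)\zeta$. Starting from $f=(Bx)_k$, we find that $\phi$ vanishes for every $f\in\mathcal O$. Now (C) gives (ii) and (iii). ∎

***c. Data that erase the boundary conditions.*** A *word* is a finite sequence of blocks. It is *quiet* if each block has norm less than $1$. Its *kernel* $A(a,b)$ is the least action across it from $a$ to $b$. A function of the form $\alpha(a)+\beta(b)$ is *separable*. Put $\bar\rho=2\sum_k\vartheta^{|k|}$.

**Lemma 3.** *Let $R^2\ge2C_0\bar\rho$, $\mathbb B=\{|a|\le R\}$ and $\varepsilon>0$. There is a nonempty open set of quiet words, of some fixed length, whose kernels are within $\varepsilon$ of a separable function on $\mathbb B\times\mathbb B$.*

*Proof.* **Step 1: a compact semigroup.** For continuous functions on $\mathbb B\times\mathbb B$ define

$$(U\otimes V)(a,b)=\min_{q\in\mathbb B}\,[U(a,q)+V(q,b)].$$

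Fix $\ell\ge2$ with $4C_0\vartheta^\ell\le1$, and concatenate two quiet words of length at least $\ell$. By (A1), a minimizer with ends in $\mathbb B$ lies in $\mathbb B$ at the junction. So the kernel of the concatenation is the $\otimes$-product of the two kernels.

These kernels have a common Lipschitz constant. Indeed, (A1) bounds $E$ on the first and last blocks, and an endpoint can be moved by adding a linear function on one block.

Let $\mathcal S$ be the uniform closure of the set of these kernels plus arbitrary constants. By the Arzelà–Ascoli theorem, $\mathcal S/\mathbb R$ is a compact topological semigroup. Every compact Hausdorff topological semigroup $\Sigma$ contains an idempotent $e$ for which $e\Sigma e$ is a compact topological group [17]. Call this group $G$. Adjusting the constant, we may choose $e\in\mathcal S$ with $e\otimes e=e$. Then $\hat G=e\otimes\mathcal S\otimes e$ is a group with identity $e$, and $\hat G/\mathbb R=G$.

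**Step 2: a homomorphism.** For $V\in\hat G$ put

$$\mu(V)=\int_G\big[(V\otimes U)(0,0)-U(0,0)\big]\,dU,$$

where $dU$ is normalized Haar measure. The integrand does not depend on the constant in $U$. Invariance of the measure gives $\mu(V\otimes V')=\mu(V)+\mu(V')$.

Elements of $\mathcal S$ have uniformly bounded oscillation, so $|\mu(V)-V(a,a)|\le C$. Therefore $n\mu(V)\le V^{\otimes n}(a,a)+C\le nV(a,a)+C$ for all $n$, and

$$\mu(V)\le V(a,a)\qquad\text{for all }a\in\mathbb B. \tag{A3}$$

**Step 3: varying one block.** Let $A^Y$ be the kernel of the word made of a quiet block $Y$ followed by $\ell$ zero blocks. The action is affine in $Y$, so

$$g(Y)=\mu(e\otimes A^Y\otimes e)$$

is an average of infima of affine functions. It is thus concave, and it is continuous by (A1) and (A2). Choose a quiet block $Y^\circ$ that is regular for $g$ and satisfies Lemma 2. Let $U$ be the inverse of $e\otimes A^{Y^\circ}\otimes e$ in $\hat G$, so that

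$$e\otimes A^{Y^\circ}\otimes U=e. \tag{A4}$$

Let $\mathcal Z=\{a:e(a,a)=0\}$. For $a\in\mathcal Z$, (A4) provides a minimizer $x^a$ for this word, with ends $q_a,q_a'\in\mathbb B$, such that

$$e(a,q_a)+S[x^a]+U(q_a',a)=0. \tag{A5}$$

Use the same path for another quiet block $Y$. By (A3),

$$g(Y)-g(Y^\circ)=\mu(e\otimes A^Y\otimes U)\le(e\otimes A^Y\otimes U)(a,a)\le-\int_0^1Bx^a\cdot d(Y-Y^\circ).$$

Since $g$ is differentiable at $Y^\circ$ along every $\eta_k$, this determines $Bx^a$ on $[0,1]$ independently of $a$. By Lemma 2(ii) and uniqueness for (2), the path $x^a$ and its ends do not depend on $a$. For $a,a'\in\mathcal Z$, insert this common path into (A4) at $(a,a')$ and at $(a',a)$. Adding and using (A5) gives

$$e(a,a')+e(a',a)\le0. \tag{A6}$$

**Step 4: separability.** The idempotent $e$ satisfies the triangle inequality, so $e(k,k)\ge0$ for all $k$. Given $a,b$, put $k_0=a$ and choose $k_{i+1}$ with $e(k_i,b)=e(k_i,k_{i+1})+e(k_{i+1},b)$. For $0<i<j$,

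$$e(a,b)\ge e(a,k_i)+e(k_i,k_j)+e(k_j,b).$$

An accumulation point $k$ of $(k_i)$ therefore lies in $\mathcal Z$ and satisfies $e(a,b)=e(a,k)+e(k,b)$. Fix one $k_*\in\mathcal Z$. By (A6),

$$e(a,b)\le e(a,k_*)+e(k_*,b)\le e(a,k)+e(k,k_*)+e(k_*,k)+e(k,b)\le e(a,b).$$

So $e$ is separable. It is a uniform limit of kernels plus constants, and kernels depend continuously on the word by (A1) and (A2). This proves the lemma. ∎

***d. Uniqueness.*** Choose $\Xi$ so that each of $\sum_{k<0}\vartheta^{-k}w_k$ and $\sum_{k\ge0}\vartheta^kw_k$ is at most $\Xi$ with probability greater than $1/2$. Put $R^2=2C_0(2\Xi+\bar\rho)$. Call $[u,v]$ an *$\varepsilon$-gate* if its word belongs to the open set of Lemma 3 and

$$\sum_{k<u}\vartheta^{u-k}w_k\le\Xi,\qquad\sum_{k\ge v}\vartheta^{k-v}w_k\le\Xi.$$

The two inequalities hold together with positive probability. Given the outside blocks, the word lies in the open set with positive probability. By ergodicity, almost surely there are $\varepsilon$-gates arbitrarily far out in both directions, for every $\varepsilon=1,\frac12,\frac13,\ldots$.

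A tame minimizer whose interval contains a gate in its interior lies in $\mathbb B$ at both ends of the gate. Two such minimizers can therefore be reconnected crosswise over the gate at a total extra cost of at most $4\varepsilon$.

Now fix all blocks except $Y_0$. Let $\Phi_n(Y_0)$ be the least action from $0$ to $0$ on $[-n,n]$, minus its value at $Y_0=0$. These functions are concave. By (A1) and (A2) they are Lipschitz on bounded sets, uniformly in $n$. Since $\mathcal X$ is separable, a subsequence converges pointwise to a continuous concave function $\Phi$. By Fubini's theorem it suffices to consider a block $Y_0$ that is regular for $\Phi$, satisfies Lemma 2, and gives a record with gates as above.

Let $x$ be a tame global minimizer. For a path $\gamma$ equal to $x$ outside a bounded interval, write $\Delta[\gamma]=S[\gamma]-S[x]$ for its excess action. We claim that for all $\theta\in\mathcal X$,

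$$\Phi(Y_0+\theta)-\Phi(Y_0)\le\Delta[\gamma]-\int_0^1B\gamma\cdot d\theta. \tag{A7}$$

Take one $\varepsilon$-gate on each side of an interval containing $J_0$ and the support of $\gamma-x$. For large $n$ let $x^n$ be a minimizer from $0$ to $0$ on $[-n,n]$, which is tame. Exchange the parts of $x$ and $x^n$ between the gates. The total action rises by at most $8\varepsilon$, and the action of the modified $x$ cannot fall. So the modified $x^n$ has action at most $S[x^n]+8\varepsilon$.

In this modified path replace $x$ by $\gamma$, and use the result as a competitor for the block $Y_0+\theta$. Letting $n\to\infty$ along the subsequence and then $\varepsilon\to0$ proves (A7).

Taking $\gamma=x$ in (A7) gives $\int_0^1Bx\cdot\dot\eta_k\,dt=-\partial_{\eta_k}\Phi(Y_0)$ for every $k$. All tame global minimizers thus have the same $Bx$ on $J_0$. By Lemma 2(ii) and uniqueness for (2), they coincide. The unique minimizer $x^*$ has a Borel graph as a function of the data and commutes with shifts. This proves (a).

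***e. Nondegeneracy.*** From now on $\Delta$ is the excess over $x^*$. Let $\Pi_k$ be the projection of $L^2(J_0)$ onto the span of $\dot\eta_1,\dots,\dot\eta_k$. Regularity of $Y_0$ and (A7) give, for $\theta\in{\rm span}(\eta_1,\dots,\eta_k)$ with $\|\dot\theta\|_{L^2}\le1$,

$$\Delta[\gamma]\ge\int_0^1B(\gamma-x^*)\cdot\dot\theta\,dt-C_k'\|\dot\theta\|_{L^2}^2.$$

Optimizing over $\theta$ yields, with a random $c_k>0$,

$$\Delta[\gamma]\ge c_k\min\big(1,\|\Pi_kB(\gamma-x^*)\|_{L^2}^2\big).$$

The extremals on $J_0$ with $E_0\le2C_0\rho_0$ form a compact set, parametrized by $z(0)$. By Lemma 2(iii), for large $k$ the map $z(0)\mapsto\Pi_kBx$ has an injective differential at $z^*(0)$. By Lemma 2(ii) and compactness, after increasing $k$ it also separates $z^*$ from every other member of the set. Hence $\|\Pi_kB(x-x^*)\|_{L^2}\ge c\|z-z^*\|_0$ on the whole set.

Let $Q$ be the second variation of the action at $x^*$, as a bilinear form. Applying the bound on $\Delta$ to $x^*+\varepsilon\xi$ and letting $\varepsilon\to0$ gives $Q(\xi,\xi)\ge2c_k\|\Pi_kB\xi\|_{L^2}^2$ for compactly supported Lipschitz $\xi$.

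Taking the best constants and shifting, we obtain a stationary sequence $\kappa_j\in(0,1]$ with two properties:

- **(N1)** If $\gamma=x^*$ outside a bounded interval and $\gamma$ agrees on $J_j$ with a tame minimizer $x$, then $\Delta[\gamma]\ge\kappa_j\|z-z^*\|_j^2$.
- **(N2)** If $\xi$ is Lipschitz, has compact support, and is on $J_j$ the first component of a Jacobi field $\zeta$, then $Q(\xi,\xi)\ge\kappa_j\|\zeta\|_j^2$.

***f. Exponential convergence.*** Let $x$ be a tame minimizer on $[-n,n]$, and put $\delta=x-x^*$. For $I\subset[-n,n]$ let $\mathcal E(I)$ be the infimum of $\Delta[\gamma]$ over paths equal to $x$ on $I$ and to $x^*$ outside a bounded interval. Then $\mathcal E$ increases with $I$. By (N1), $\kappa_j\|z-z^*\|_j^2\le\mathcal E(I)$ whenever $J_j\subset I$.

For scalar Lipschitz functions $f,g$, expansion of the integrands gives

$$Q(f\delta,g\delta)=Q(\delta,fg\,\delta)+\int\dot f\dot g\;\delta^TD^{-1}\delta\,dt. \tag{A8}$$

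Let $\chi$ go monotonically from $0$ to $1$, or from $1$ to $0$, on a window $P$, with $|\dot\chi|\le1$. We claim that

$$S_P[x^*+\chi\delta]+S_P[x-\chi\delta]-S_P[x^*]-S_P[x]=\int_P\dot\chi^2\,\delta^TD^{-1}\delta\,dt+O\Big(\sum_{J_j\subset P}\|z-z^*\|_j^3\Big), \tag{A9}$$

with a constant depending only on a bound for the $\rho_j$ in $P$.

To see this, expand about $x^*$. The data terms and the first-order terms cancel, and the second-order term is $-Q(\chi\delta,(1-\chi)\delta)$. Apply (A8). The variation $\chi(1-\chi)\delta$ vanishes at the ends of $P$, so the first variation of the action in this direction is zero at both $x$ and $x^*$. Subtracting these two identities shows that $Q(\delta,\chi(1-\chi)\delta)$ is of third order. This proves (A9).

Given a window on each side of $I$, take $\chi=1$ between the windows and $\chi=0$ beyond them. The path $x-\chi\delta$ is a competitor for the minimizer $x$. Hence $\mathcal E(I)\le\Delta[x^*+\chi\delta]$ is at most the sum of the right sides of (A9) over the two windows.

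*Contraction.* Choose $\kappa_*>0$ with $\mathbb P(\kappa_0\ge\kappa_*)>0$, and an integer $k\ge8\|D^{-1}\|/\kappa_*$. Call a window of $l$ blocks *good* if at least $k$ of them have $\kappa_j\ge\kappa_*$, and all of them have $\kappa_j\ge1/\Omega$ and $\rho_j\le\Omega$. For large $l$, and then large $\Omega$, this has positive probability.

On a good window give $\chi$ slope $\pm1/k$ on $k$ blocks with $\kappa_j\ge\kappa_*$, and slope zero elsewhere. If the window lies in $I'$, the right side of (A9) is at most $\mathcal E(I')/8+C\mathcal E(I')^{3/2}$, with $C$ nonrandom. So there is a nonrandom $\mathcal E_*>0$ such that

$$\mathcal E(I')\le\mathcal E_*\quad\Longrightarrow\quad\mathcal E(I)\le\tfrac12\mathcal E(I') \tag{A10}$$

whenever $I'$ contains $I$ and a good window on each side of it.

*Initial smallness.* Let $\omega_j(h)$ be the supremum of $\|z-z^*\|_j$ over all tame minimizers on $[j-h,j+h]$. By compactness and uniqueness, $\omega_j(h)\to0$ almost surely as $h\to\infty$. Given $\varepsilon\in(0,1)$, fix $h$ so that the event $\{\rho_j\le\Omega,\ \omega_j(h)\le\varepsilon\}$ has positive probability.

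Put $n'=\lfloor n/2\rfloor$. By the ergodic theorem, for all large $n$ this event occurs at some $j\in[n',n-h]$ and at some $j\in[-n+h,-n'-1]$. Using these two blocks as windows gives $\mathcal E([-n',n'])\le C\varepsilon^2$, where $C$ does not depend on $\varepsilon$. Choose $\varepsilon$ so that this is at most $\mathcal E_*$.

*Iteration.* By the ergodic theorem there is a nonrandom $\nu>0$ such that, for large $n$, each of $[-n',0]$ and $[1,n']$ contains at least $\nu n$ disjoint good windows. Apply (A10) to them in pairs, from the outside inward. For all $n$ beyond a threshold depending only on the data, and all tame minimizers on $[-n,n]$, we obtain

$$\kappa_0\|z-z^*\|_0^2\le\mathcal E(J_0)\le2^{-\nu n}\mathcal E_*. \tag{A11}$$

Finally, let $x$ be any minimizer on $[s,t]\supset J_0$ with $t-s\ge2$. Put $n=\min(-s,t)$ and $\Lambda=1+|x(s)|+|x(t)|$, omitting $|x(t)|$ if that end is free.

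- If $\Lambda^2\vartheta^{n/2}\le1$, then $x$ is tame on $[-n',n']$ by (A1). So (A11) applies with $n'$ in place of $n$.
- Otherwise (A1) gives $\|x-x^*\|_0\le C(\rho_0^{1/2}+\Lambda\vartheta^{n/2})\le C'\rho_0^{1/2}\Lambda\vartheta^{n/4}$.

The finitely many values of $n$ below the threshold are covered by (A1), after enlarging $\Gamma_0$. This proves (3) for $j=0$, and shifting proves (b).

***g. Lyapunov exponents.*** Let $\zeta=(\xi,\pi)$ be a nonzero Jacobi field along $x^*$. Define $\mathcal E(I)$ now as the infimum of $Q(\eta,\eta)$ over compactly supported Lipschitz $\eta$ equal to $\xi$ on $I$. For compactly supported $\chi$, (A8) and the Jacobi equation give exactly

$$Q(\chi\xi,\chi\xi)=\int\dot\chi^2\,\xi^TD^{-1}\xi\,dt.$$

Together with (N2), this gives the halving in (A10) without any smallness condition. Hence, for large $n$,

$$2^{\nu n}\kappa_0\|\zeta\|_0^2\le\mathcal E([-n,n])\le C\big(\|\zeta\|_{-n-1}^2+\|\zeta\|_n^2\big).$$

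So no nonzero Jacobi field grows subexponentially in both time directions.

The coefficients of the linearized system on $J_j$ are bounded by a polynomial in $\rho_j$, which is integrable. The two-sided multiplicative ergodic theorem [18] therefore applies, and a zero exponent would give exactly such a Jacobi field. Thus no exponent is zero. The flow is symplectic, so the exponents come in opposite pairs. This proves (c). ∎
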